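# Degeneracy in Candecomp/Parafac with Infimum Zero for Generic Real $p\times p\times3$ Arrays of Complex Rank $p$ with Many Conjugate Pairs

Claude

*Autonomous unpublished manuscript*

Stegeman (2007) explained degenerate Candecomp/Parafac (CP) solutions for several classes of real arrays in which complex roots of a polynomial generically raise the rank by one. We show that this picture does not extend to real $p\times p\times3$ arrays of complex rank $p$. Let the array be generic within this class, with $k$ conjugate pairs of components. We determine its real rank, which is $p+2\sqrt k+O(1)$. However, the real CP objective function already has infimum zero with $p+\sqrt{2k}+O(1)$ components. Hence, for $k\ge11$ there are numbers of components for which every minimizing sequence has diverging components while its residual tends to zero. We also determine exactly the least number of components for which the infimum is zero on a set of positive volume in the class. It is $p+\sqrt{4k/3}+O(1)$.

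Key words: Candecomp, Parafac, three-way arrays, degenerate solutions, real rank, border rank.

## 1. Introduction

The CP model with $R$ components approximates a three-way array $\underline{\mathbf X}$ by a sum $\underline{\mathbf Y}$ of $R$ outer products. The slices of $\underline{\mathbf Y}$ are

$$\mathbf Y_i=\mathbf A\mathbf C_i\mathbf B^{\mathrm T},\tag{1.1}$$

where the diagonal matrix $\mathbf C_i$ contains row $i$ of the component matrix $\mathbf C$. Decompositions and ranks are real unless stated otherwise. Writing $\mathcal D_R$ for the set of arrays of rank at most $R$, the CP problem is

$$\text{Minimize }\|\underline{\mathbf X}-\underline{\mathbf Y}\|^2\quad\text{subject to }\underline{\mathbf Y}\in\mathcal D_R.\tag{1.2}$$

The *border rank* of $\underline{\mathbf X}$ is the least $R$ for which the infimum in (1.2) is zero. We call a sequence of CP solutions *degenerate* if the norm of its largest component tends to infinity while the sum of the components stays bounded. Such sequences arise when the infimum is not attained (Kruskal, Harshman, & Lundy, 1989; De Silva & Lim, 2008).

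## 2. Complex Roots and Degenerate Sequences of CP Solutions

Stegeman (2006) treats $p\times p\times2$ arrays. Stegeman (2007) treats $5\times3\times3$ and $8\times4\times3$ arrays, and two classes with symmetric slices. These cases share two features. First, a generic array has rank $m$ or $m+1$, depending on the real roots of a polynomial. One extra component compensates for any number of complex roots. Second, a generic array of rank $m+1$ lies at a positive distance from $\mathcal D_m$, and degeneracy occurs because the nearest boundary point is missing from $\mathcal D_m$.

The first feature has since been established much more widely. For $(J-1)(K-1)<I\le JK$, the typical ranks of $I\times J\times K$ arrays lie in $\{I,I+1\}$ (Sumi, Miyazaki, & Sakata, 2017; Breiding, Eggleston, & Rosana, 2024).

We examine the direct three-sliced analogue of generic $p\times p\times2$ arrays, namely real $p\times p\times3$ arrays of complex rank $p$. Their rank criterion involves the same polynomial as for two slices. Suppose it has simple roots, including $k\ge1$ conjugate pairs. With two slices the rank is $p+1$ (Ja'Ja', 1979). With $p$ independent slices it is $p+k$ (Fiduccia & Zalcstein, 1977). We know of no published determination of the rank or border rank for three slices. Lower bounds that are valid over the complex field, such as that of Strassen (1983), cannot exceed $p$ here.

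We show that both features above fail. For $j\ge1$, define

$$a(j)=\Big\lfloor\frac{j(j+3)}4\Big\rfloor,\qquad b(j)=\Big\lfloor\frac{j(j-1)}4\Big\rfloor.\tag{2.1}$$

Put $a'(j)=a(j)-1$ if $4$ divides $j$, and $a'(j)=a(j)$ otherwise. Table 1 summarizes the results.

**Table 1.** Fitting CP with $R=p+j$ to a generic array of the class with $k$ conjugate pairs. Volume is measured within the class.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | large $j$ |
|---|---|---|---|---|---|---|---|---|
| Perfect fit requires $k\le a(j)$ | 1 | 2 | 4 | 7 | 10 | 13 | 17 | $\sim j^2/4$ |
| Infimum zero if $k\le a'(j)+b(j)$ | 1 | 2 | 5 | 9 | 15 | 20 | 27 | $\sim j^2/2$ |
| Infimum zero on a set of positive volume if and only if $k\le a(j)+2b(j)$ | 1 | 2 | 6 | 13 | 20 | 27 | 37 | $\sim3j^2/4$ |

The last row is the main result. Several of our tools are borrowed. Commuting extensions of the slices go back to Strassen (1983); see also Koiran (2020). The passage from commutators to vector bundles on the plane is due to Barth (1977), and was related to three-sliced arrays by Ottaviani (2007). Bounding rank by evaluation on a curve is the method of Chudnovsky and Chudnovsky (1988). The parity argument for real divisors in Section 4 follows Huisman (2001).

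Section 3 fixes the setting, and Section 4 constructs CP solutions. Section 5 determines the rank. Section 6 treats the border rank and degeneracy, and Section 7 discusses the scope of the results.

## 3. Framework of Analysis

For a real $p\times p\times3$ array with $\mathbf X_1$ nonsingular, let $\mathbf M=\mathbf X_1^{-1}\mathbf X_2$, $\mathbf N=\mathbf X_1^{-1}\mathbf X_3$ and $P(u)=\det(u\mathbf I-\mathbf M)$. For $1\le k\le p/2$, let

$$\mathcal R_k=\{\underline{\mathbf X}:\ \mathbf{MN}=\mathbf{NM},\ P\text{ has }p\text{ distinct roots, exactly }2k\text{ of them nonreal}\}.\tag{3.1}$$

Given the conditions on $\mathbf X_1$ and $P$, commutation is equivalent to complex rank $p$. On $\mathcal R_k$ we have $\mathbf N=q(\mathbf M)$ for a unique real polynomial $q$ of degree less than $p$. The terms *generic* and *positive volume* refer to the free parameters $(\mathbf X_1,\mathbf M,q)$.

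Let $Z\subset\mathbb C^2\subset\mathbb P^2$ be the set of $p$ joint eigenvalues of $(\mathbf M,\mathbf N)$, and let $Z^c$ consist of its $2k$ nonreal points. Call a set *self-conjugate* if it is closed under complex conjugation. For a finite self-conjugate set $Z'$, let $F(Z')$ be the real vector space of functions $u:Z'\to\mathbb C$ with $u(\bar z)=\overline{u(z)}$. Let $T(Z')$ be the array whose slices are multiplication by $1,x,y$ on $F(Z')$.

Since $F(Z)\cong\mathbb R[u]/(P)$, the array $\underline{\mathbf X}$ equals $T(Z)$ up to real nonsingular transformations of the first two modes. Hence it is the sum of a block $T(Z^c)$ and $p-2k$ rank-1 arrays.

**Lemma 3.1.** *For generic $\underline{\mathbf X}\in\mathcal R_k$ and every $d\ge1$, the following hold.*

(i) *Any subset of $Z$ with at most $(d+1)(d+2)/2$ points imposes independent conditions on polynomials of degree at most $d$.*

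(ii) *Any subset with at most $d(d+3)/2$ points lies on a smooth curve of degree $d$.*

(iii) *Any subset consisting of at most $a'(d)$ conjugate pairs lies on a smooth real curve of degree $d$ that has real points.*

*Proof:* Statement (i) holds for configurations outside a proper subvariety of $(\mathbb C^2)^p$. So does (ii). Indeed, a smooth curve contains $d(d+3)/2$ points imposing independent conditions, and all nearby configurations then lie on smooth curves. Our configurations form an open subset of a real form of $(\mathbb C^2)^p$, which meets each proper subvariety in a set of zero volume.

For (iii), first suppose the subset has fewer than $d(d+3)/2$ points. By (ii), it lies on a real pencil of curves with only finitely many singular members. The member through a general real point is as required. If the subset has exactly $d(d+3)/2$ points, then $d$ is odd by the definition of $a'$. The unique curve through it is smooth and real, and has real points because its degree is odd. □

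Next we attach a complex of sheaves to a decomposition (1.1) with $R=p+j$ and $\mathbf Y_1$ nonsingular. We may assume that $\mathbf C$ has no zero column. After adding small general real multiples of the other slices to the first, we can rescale so that $\mathbf C_1=\mathbf I$. This changes $Z$ by a real projective transformation, which does not affect our conclusions.

Let $\mathbf Q$ consist of the columns of $\mathbf B^{\mathrm T}$ followed by a basis of $\ker\mathbf A$. It is nonsingular, and the first $p$ rows of $\mathbf Q^{-1}$ are $\mathbf Y_1^{-1}\mathbf A$. Therefore

$$\widetilde{\mathbf M}=\mathbf Q^{-1}\mathbf C_2\mathbf Q=\begin{bmatrix}\mathbf M&\mathbf M_{12}\\\mathbf M_{21}&\mathbf M_{22}\end{bmatrix},\qquad\widetilde{\mathbf N}=\mathbf Q^{-1}\mathbf C_3\mathbf Q=\begin{bmatrix}\mathbf N&\mathbf N_{12}\\\mathbf N_{21}&\mathbf N_{22}\end{bmatrix},$$

where $\mathbf M$ and $\mathbf N$ now belong to $\underline{\mathbf Y}$. Since $\widetilde{\mathbf M}$ and $\widetilde{\mathbf N}$ commute,

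$$\mathbf{MN}-\mathbf{NM}+\mathbf{GF}=\mathbf O,\qquad\mathbf F=\begin{bmatrix}\mathbf M_{21}\\\mathbf N_{21}\end{bmatrix},\quad\mathbf G=[-\mathbf N_{12}\,|\,\mathbf M_{12}].\tag{3.2}$$

On $\mathbb P^2$, with coordinates $(x_0:x:y)$, consider the Koszul complex

$$\mathcal K:\quad\mathcal O(-1)^R\xrightarrow{\ \alpha\ }\mathcal O^{2R}\xrightarrow{\ \beta\ }\mathcal O(1)^R,\tag{3.3}$$

placed in degrees $-1,0,1$, where

$$\alpha=\begin{bmatrix}x_0\widetilde{\mathbf M}-x\mathbf I\\x_0\widetilde{\mathbf N}-y\mathbf I\end{bmatrix},\qquad\beta=[\,y\mathbf I-x_0\widetilde{\mathbf N}\ |\ x_0\widetilde{\mathbf M}-x\mathbf I\,].$$

It is the direct sum of the Koszul complexes of the real points $w_r=(c_{2r},c_{3r})$. Hence it is exact on every fiber away from these points.

Order the middle term as $\mathcal O^{2p}\oplus\mathcal O^{2j}$. Then the first $p$ columns of $\alpha$ and the first $p$ rows of $\beta$ are

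$$\alpha'=\begin{bmatrix}\alpha_0\\x_0\mathbf F\end{bmatrix},\qquad\beta'=[\,\beta_0\,|\,x_0\mathbf G\,],\tag{3.4}$$

where $\alpha_0,\beta_0$ are formed from $(\mathbf M,\mathbf N)$ in the same way as $\alpha,\beta$.

We use the following facts on a regular scheme (Hartshorne, 1980, Section 1). A subsheaf of a vector bundle with torsion-free quotient is reflexive. Reflexive sheaves satisfy Serre's depth condition $S_2$. They and their homomorphisms extend uniquely across closed sets of codimension at least two. On a smooth surface they are locally free.

## 4. Constructing CP Solutions from a Plane Curve

The following lemma gives all our upper bounds. For an approximate fit, two large subsets of $Z^c$ need not lie on the curve.

**Lemma 4.1.** *Let $\underline{\mathbf X}\in\mathcal R_k$ be generic. Let $Z^c$ be partitioned into self-conjugate sets $Z_1,Z_2,Z_3$ with $|Z_1|,|Z_3|\le j(j-1)/2$. Suppose $Z_2$ is nonempty and lies on a smooth real curve $\Gamma$ of degree $j$ that has real points. Put $g=(j-1)(j-2)/2$.*

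(i) *If $Z_1=Z_3=\emptyset$, the rank of $\underline{\mathbf X}$ is at most $p+j$.*

(ii) *If $Z_3=\emptyset$, the border rank is at most $p+j$.*

(iii) *If $\Gamma(\mathbb R)$ has $g+1$ components and $2k+j\ge2g+1$, the border rank is at most $p+j$.*

*Proof:* It suffices to treat $T(Z^c)$ with $m=2k+j$ components. Let $W\subset\mathbb R^2$ have $m$ points. Suppose we have subspaces of $\mathbb R^W$ satisfying

$$0=V_0\subset\dots\subset V_s,\qquad U_0\subset\dots\subset U_s,\qquad V_i+xV_i+yV_i\subset U_i.\tag{4.1}$$

Multiplication by $1,x,y$ defines an array $V_s\to U_s/U_0$. Its rank is at most $m$, because multiplication is diagonal on $\mathbb R^W$. Its slices are block triangular, with diagonal blocks $V_i/V_{i-1}\to U_i/U_{i-1}$. Rescaling the blocks of rows and columns makes the off-diagonal blocks arbitrarily small. Hence the block diagonal array has border rank at most $m$. We construct (4.1) with diagonal blocks $T(Z_i)$.

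Let $H$ be the divisor at infinity on $\Gamma$, and let $K$ be a real canonical divisor. For a real divisor $D$, write $L(D)$ for its real Riemann–Roch space. For $d<j$, the space $L(dH)$ is the space of polynomials of degree at most $d$.

For $i=1,3$, choose a set $S_i$ of $j(j-1)/2-|Z_i|$ real affine points of $\Gamma$ such that no nonzero polynomial of degree at most $j-2$ vanishes on $S_i\cup Z_i$. This is possible by Lemma 3.1(i), since no such polynomial vanishes on the infinite set $\Gamma(\mathbb R)$. Put $D_i=(j-2)H-S_i$, which has degree $|Z_i|+g-1$.

Evaluation of polynomials gives an injection $L(D_i)\to F(Z_i)$. By Riemann–Roch it is bijective and $D_i$ is nonspecial, as is every larger divisor. Let $N_i$ be the kernel of the evaluation $L(D_i+H)\to F(Z_i)$. Then

$$L(D_i)\to L(D_i+H)/N_i\quad\text{is the array }T(Z_i).\tag{4.2}$$

Put $D_2=D_1+Z_2$, and set

$$U_0=N_1,\qquad V_i=L(D_i),\qquad U_i=L(D_i+H)\qquad(i=1,2).$$

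Since $D_1$ is nonspecial, taking principal parts at $Z_2$ identifies both $V_2/V_1$ and $U_2/U_1$ with $F(Z_2)$. So the first two diagonal blocks are $T(Z_1)$ and $T(Z_2)$.

If $Z_3=\emptyset$, then $\dim U_2=m$. Choose $m$ real affine points $W$ of $\Gamma$ on which evaluation of $U_2$ is injective. This proves (ii). If also $Z_1=\emptyset$, there is only one block and no limit is needed. This proves (i).

For (iii), consider the divisor $E=D_2+H+D_3-K$, of degree $m\ge2g+1$. The system $|E|$ is very ample and has dimension $m-g$. We claim that it contains a divisor $W$ of $m$ distinct real points outside $H\cup S_1\cup S_3$.

The members that have a multiple point or meet this finite set form a proper subvariety of $|E|$. Hence a Zariski general $(m-g)$-tuple of points lies in none of them. Let $\Gamma_0,\dots,\Gamma_g$ be the real components. A real rational function changes sign an even number of times on each of these circles. So all real members of $|E|$ have the same degree modulo 2 on each component.

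Choose one point on each of $\Gamma_1,\dots,\Gamma_g$ where this degree is even, and none where it is odd. Complete these to $m-g$ points on $\Gamma_0$. Such tuples are Zariski dense, so we may take a general one. Some real member of $|E|$ contains it. By parity, that member has a further point on each of $\Gamma_1,\dots,\Gamma_g$. Thus all its points are real, which proves the claim.

There is now a real differential $\eta$ with divisor $D_2+H+D_3-W$. The form

$$\langle u,v\rangle=\sum_{w\in W}\operatorname{Res}_w(\eta)\,u(w)v(w)$$

on $\mathbb R^W$ is nondegenerate. Evaluation on $W$ is injective on $L(D_2+H)$ and $L(D_3+H)$, because the kernels are isomorphic to $L(K-D_3)=0$ and $L(K-D_2)=0$. The residue theorem and a dimension count give

$$U_2^\perp=L(D_3),\qquad V_2^\perp=L(D_3+H).$$

Set $V_3=N_3^\perp$ and $U_3=\mathbb R^W$. Multiplication is self-adjoint, so the third block $V_3/V_2\to U_3/U_2$ is the transpose of (4.2) for $i=3$. The form $\sum_z u(z)v(z)$ on $F(Z_3)$ identifies this transpose with $T(Z_3)$. This proves (iii). □

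## 5. Fitting CP with a Perfect Fit

For a perfect fit, no point of $Z^c$ can stay off the curve.

**Lemma 5.1.** *Let $\underline{\mathbf X}\in\mathcal R_k$ have rank at most $p+j$, where $j\ge1$.*

(i) *The set $Z^c$ lies on a curve of degree at most $j$.*

(ii) *If it lies on no curve of degree less than $j$, then it lies on a curve of degree $j$ that has a real point.*

*Proof:* Use (3.3) with $\underline{\mathbf Y}=\underline{\mathbf X}$. By (3.2), $\mathbf{GF}=\mathbf O$. Let $V\subset\mathbb C^{2j}$ be the column space of $\mathbf F$. By (3.4), $\mathcal K$ has the subcomplexes

$$\mathcal K_1:\ 0\to V\otimes\mathcal O\xrightarrow{\ \psi\ }\mathcal O(1)^j,\qquad\mathcal K_2:\ \mathcal O(-1)^p\to\mathcal O^{2p}\oplus(V\otimes\mathcal O)\to\mathcal O(1)^R.$$

The quotient $\mathcal K_2/\mathcal K_1$ is the Koszul complex of $(\mathbf M,\mathbf N)$. Its only cohomology is $\mathcal O_Z$, in degree 1. The quotient $\mathcal K/\mathcal K_2$ is a map $\varphi:\mathcal O(-1)^j\to(\mathbb C^{2j}/V)\otimes\mathcal O$.

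Put $\mathcal G=\operatorname{coker}\varphi$ and $\mathcal G'=\operatorname{coker}\psi$. Away from the points $w_r$, exactness of $\mathcal K$ gives $\mathcal G\cong\mathcal H^1(\mathcal K_2)$, and hence an exact sequence

$$0\to\mathcal G'\to\mathcal G\to\mathcal O_Z\to0.\tag{5.1}$$

In particular, $\mathcal G$ and $\mathcal G'$ have the same double dual. Let $\mu$ be its rank, and let $\nu$ be the rank of the vector bundle $\ker\varphi$. We define three nonzero forms $f_i$, of degrees $d_i$, taking empty determinants to be 1.

Let $f_1$ be a nonzero maximal minor of the inclusion $\ker\varphi\to\mathcal O(-1)^j$. Then $c_1(\ker\varphi)=-\nu-d_1$, so $c_1(\mathcal G)=j-\nu-d_1$. Let $f_2$ define the divisorial support, with multiplicities, of the torsion of $\mathcal G$. Finally, choose $\mu$ summands of $\mathcal O(1)^j$ that generate $\mathcal G'$ generically, and let $f_3$ be the determinant of $\mathcal O(1)^\mu\to\mathcal G^{\vee\vee}$. Then $d_3=c_1(\mathcal G)-d_2-\mu$. Therefore

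$$\deg(f_1f_2f_3)=j-\nu-\mu.\tag{5.2}$$

Suppose this product does not vanish at some $z\in Z^c$. Since $f_1(z)\ne0$, the image of $\varphi$ is free at $z$. So $\mathcal G$ has projective dimension at most one there, and has no nonzero subsheaf supported at $z$. Since $f_2(z)\ne0$, it follows that $\mathcal G$ is torsion-free at $z$. Near $z$ we thus have

$$\mathcal O(1)^\mu\subset\mathcal G'\subset\mathcal G\subset\mathcal G^{\vee\vee}.$$

Since $f_3(z)\ne0$, all these inclusions are equalities. This contradicts (5.1), and proves (i).

Under the hypothesis of (ii), equation (5.2) gives $\nu=\mu=0$. Then $\varphi$ is square, and our curve is $\det\varphi=0$. Some joint eigenvector of $(\widetilde{\mathbf M},\widetilde{\mathbf N})$ has a nonzero part $\xi$ in its last $j$ coordinates. If its eigenvalue is $w_r$, then $\varphi(w_r)\xi=0$. So the curve contains the real point $w_r$. □

**Theorem 5.2.** *Let $\underline{\mathbf X}\in\mathcal R_k$ be generic and let $j\ge1$.*

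(I) *The rank is at most $p+j$ if $k\le a'(j)$, and exceeds $p+j$ if $k>a(j)$.*

(II) *In the remaining case, where $4$ divides $j$ and $k=a(j)$, the rank is at most $p+j$ if and only if the unique curve of degree $j$ through $Z^c$ has a real point.*

*Proof:* The upper bounds follow from Lemmas 3.1 and 4.1(i). If $k>a(j)$, then $Z^c$ lies on no curve of degree $j$, by Lemma 3.1(i). In case (II) it lies on no curve of degree $j-1$. The lower bounds now follow from Lemma 5.1. □

Rank $p$ would force all roots of $P$ to be real. Hence Theorem 5.2 determines the rank, which is $p+2\sqrt k+O(1)$.

## 6. Fitting CP with Infimum Zero

The next lemma shows that the partition in Lemma 4.1 is forced by any approximating sequence. Its proof is given after the two theorems of this section.

**Lemma 6.1.** *Let $\underline{\mathbf X}\in\mathcal R_k$ have border rank at most $p+j$, where $j\ge1$.*

(i) *The set $Z^c$ has a partition into self-conjugate sets $Z_1,Z_2,Z_3$ such that $|Z_1|,|Z_3|\le j(j-1)/2$ and $Z_2$ lies on a curve of degree $j$.*

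(ii) *If $p=2k$, the partition and curve can be chosen so that the curve has a real point.*

**Theorem 6.2.** *Consider problem (1.2) for $\underline{\mathbf X}\in\mathcal R_k$, with $R=p+j$ and $j\ge1$.*

(I) *If $k\le a'(j)+b(j)$, the infimum is zero for every $\underline{\mathbf X}$.*

(II) *If $k\le a(j)+2b(j)$, the infimum is zero on a nonempty open subset of $\mathcal R_k$.*

(III) *If $k>a(j)+2b(j)$, the infimum is positive for generic $\underline{\mathbf X}$.*

(IV) *If $4$ divides $j$, $k=a(j)+2b(j)$ and $p=2k$, there is also a nonempty open subset on which the infimum is positive.*

*Proof:* The arrays with infimum zero form a closed set. In (I) and (II) we may therefore assume that $\underline{\mathbf X}$ is generic.

For (I), put $\min(k,a'(j))$ pairs in $Z_2$ and the rest in $Z_1$. Then apply Lemmas 3.1(iii) and 4.1(ii).

For (II), we may assume $k>a'(j)+b(j)$. By (2.1), this gives $k\ge j(j+1)/2$, so $2k+j\ge2g+1$. Harnack (1876) constructed smooth real curves $\Gamma$ of every degree $j$ with $g+1$ real components. The pairs $(z,\bar z)$ are Zariski dense in $\Gamma\times\Gamma$. Hence $\Gamma$ contains $a(j)$ conjugate pairs imposing independent conditions on curves of degree $j$.

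Every nearby self-conjugate configuration $Z_2$ lies on a real curve close to $\Gamma$. That curve is again smooth with $g+1$ real components. Divide the remaining $k-a(j)\le2b(j)$ pairs between $Z_1$ and $Z_3$, and apply Lemma 4.1(iii). This proves (II).

In Lemma 6.1, each of $Z_1$ and $Z_3$ contains at most $b(j)$ pairs. For generic $\underline{\mathbf X}$, the set $Z_2$ contains at most $a(j)$ pairs. This proves (III).

For (IV), take $k$ general conjugate pairs on the curve $x_0^j+x^j+y^j=0$, which has no real points. Any $j(j+3)/2$ of these points determine that curve. For all nearby configurations, each subset of this size therefore lies on a unique curve of degree $j$, and this curve has no real points. But $Z_2$ in Lemma 6.1 would have at least $2a(j)=j(j+3)/2$ points, contradicting part (ii) of that lemma. □

**Theorem 6.3.** *Let $\underline{\mathbf X}\in\mathcal R_k$ be generic, $R=p+j$ and $k>a(j)$. Suppose that $k\le a'(j)+b(j)$, or that $\underline{\mathbf X}$ lies in an open set as in Theorem 6.2(II).*

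(I) *Problem (1.2) has infimum zero and no optimal solution.*

(II) *Every minimizing sequence is degenerate. At least $(\operatorname{rank}\underline{\mathbf X}-R)/2$ of its components are unbounded.*

*Proof:* Statement (I) follows from Theorems 5.2 and 6.2. If all components were bounded along a subsequence, their limits along a further subsequence would give a perfect fit. Hence the sequence is degenerate.

Suppose exactly $s$ components are unbounded, and pass to a subsequence on which the others converge. The sum of the $s$ components then converges to an array whose three slices have rank at most $s$. So $\operatorname{rank}\underline{\mathbf X}\le(R-s)+3s$. □

For $j\ge5$ we have $a(j+1)\le j(j+1)/2-1\le a'(j)+b(j)$. Together with Table 1, this shows that Theorem 6.3 applies to every generic array, for some $j$, when $k\in\{5,8,9\}$ or $k\ge11$. The number of such $j$ is at least $(2-\sqrt2)\sqrt k-O(1)$.

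*Proof of Lemma 6.1:* We turn the approximation into a family of sheaves, and count the points at which its limit is not locally free.

*Step 1: a family of decompositions.* By the transfer principle for real closed fields (Bochnak, Coste, & Roy, 1998), $\underline{\mathbf X}$ is infinitesimally close to an array $\underline{\mathbf Y}$ of rank at most $R=p+j$ over the real Puiseux series. After a change of parameter, the decomposition is defined over $\mathbb R((t))$, and $\underline{\mathbf Y}\equiv\underline{\mathbf X}\pmod{t^2}$.

Put $\Lambda=\mathbb R[[t]]$. Scale each column of $\mathbf C$ to lie in $\Lambda^3$ and be nonzero modulo $t$. After a general real change of the first slice, the first row of $\mathbf C$ consists of units, which we scale to 1. Then the points $w_r$ lie in $\Lambda^2$, so they have real limits at $t=0$.

The matrices $\mathbf M,\mathbf N$ of $\underline{\mathbf Y}$ have entries in $\Lambda$. By (3.2), $\mathbf{GF}\equiv\mathbf O\pmod{t^2}$. For large $e$, take a basis of the lattice

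$$t^{-1}\mathbf F\Lambda^p+t^e\Lambda^{2j}.$$

In this basis, both $\mathbf F$ and $\mathbf G$ have entries in $t\Lambda$.

Thus $(\alpha',\beta')$ in (3.4) is a complex on the projective plane $\mathbb X$ over $\mathbb C[[t]]$, a regular scheme of dimension three. On the special fiber $t=0$, it is the direct sum of $\mathcal O^{2j}$ and the Koszul complex of $\underline{\mathbf X}$.

Let $\mathbb U\subset\mathbb X$ be the complement of the set $Z$ in the special fiber and of the closures of the $w_r$. At every point of $\mathbb U$, the map $\alpha'$ is injective and $\beta'$ is surjective. So

$$\mathcal E=\ker\beta'/\operatorname{im}\alpha'$$

is a vector bundle on $\mathbb U$, equal to $\mathcal O^{2j}$ on its special fiber. On the generic fiber of $\mathbb U$, exactness of (3.3) gives an exact sequence of bundles

$$0\to\mathcal O(-1)^j\to\mathcal E\to\mathcal O(1)^j\to0.\tag{6.1}$$

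Its maps are induced by the last $j$ columns of $\alpha$ and the last $j$ rows of $\beta$.

*Step 2: the curve and the two exceptional sets.* Let $\mathcal S\subset\mathcal E$ consist of the sections that lie in $\mathcal O(-1)^j$ on the generic fiber. Let $\mathcal S'\subset\mathcal E^\vee$ be its annihilator. Both have torsion-free quotients, so they extend to reflexive sheaves on $\mathbb X$. By (6.1), both restrict to $\mathcal O(-1)^j$ on the generic fiber of $\mathbb X$.

Since $\mathcal S$ satisfies $S_2$, the sheaf $\mathcal S_0=\mathcal S/t\mathcal S$ on $\mathbb P^2$ is torsion-free. By flatness, it has the Hilbert polynomial of $\mathcal O(-1)^j$. It therefore has rank $j$, first Chern class $-j$, and Euler characteristic $\chi(\mathcal S_0)=0$.

As $\mathcal E/\mathcal S$ has no $t$-torsion, $\mathcal S_0$ injects into $\mathcal O^{2j}$ outside a finite set. Extending and projecting onto suitable coordinates gives an injection

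$$\mathcal S_0^{\vee\vee}\to\mathcal O^j.\tag{6.2}$$

Its determinant $f$ is a nonzero form of degree $j$.

Filter the cokernel of (6.2) by the images of $\mathcal O\subset\mathcal O^2\subset\dots\subset\mathcal O^j$. The successive quotients have the form $\mathcal O/\mathcal I_l$. Here $\mathcal I_l$ has finite colength in some $\mathcal O(-d_l)$, with $d_l\ge0$ and $\sum d_l=j$. Thus $\chi(\mathcal O/\mathcal I_l)\ge d_l(3-d_l)/2$, and

$$\operatorname{length}(\mathcal S_0^{\vee\vee}/\mathcal S_0)=\chi(\mathcal S_0^{\vee\vee})\le j-\sum_l\frac{d_l(3-d_l)}2\le\frac{j(j-1)}2.\tag{6.3}$$

By flatness, $\mathcal S$ is free wherever $\mathcal S_0$ is. So the set $\Sigma$ of points of the special fiber at which $\mathcal S$ is not free has at most $j(j-1)/2$ elements. The same argument applies to the corresponding set $\Sigma'$ for $\mathcal S'$. Both sets are self-conjugate, because the sheaves are defined over $\Lambda$.

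*Step 3: all other nonreal points lie on the curve.* Suppose $z\in Z^c\setminus(\Sigma\cup\Sigma')$ and $f(z)\ne0$. Let $\Omega$ be the spectrum of the local ring $\mathcal O_{\mathbb X,z}$ with its closed point removed. The limits of the $w_r$ are real and $z$ is not, so $\Omega$ lies in $\mathbb U$.

On $\Omega$, the sheaf $\mathcal S$ is a subbundle of $\mathcal E$. Where $t\ne0$ this follows from (6.1), and where $t=0$ it follows from $f(z)\ne0$. We obtain an exact sequence

$$0\to\mathcal S\to\mathcal E\to\mathcal S'^\vee\to0$$

on $\Omega$, whose outer terms are free.

The local ring is regular of dimension three. Hence $H^0(\Omega,\mathcal O)=\mathcal O_{\mathbb X,z}$ and $H^1(\Omega,\mathcal O)=0$. It follows that $H^1(\Omega,\mathcal E)=0$. The sequence $0\to\mathcal O^p\to\ker\beta'\to\mathcal E\to0$ then gives $H^1(\Omega,\ker\beta')=0$.

Consequently, $\beta'$ is surjective on sections over $\Omega$, that is, over $\mathcal O_{\mathbb X,z}$. But $\beta'(z)=[\beta_0(z)\,|\,\mathbf O]$ is not surjective, since $z$ is a joint eigenvalue. This contradiction proves (i), with $Z_1=Z^c\cap\Sigma$ and $Z_3=(Z^c\cap\Sigma')\setminus\Sigma$.

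*Step 4: a real point on the curve.* Let $p=2k$. The locus where $\alpha'$ or $\beta'$ drops rank is closed and meets the special fiber only in $Z$. As $Z$ has no real point, this locus contains no $w_r$. So $\mathcal E$ is a vector bundle on $\mathbb X\setminus Z$, and the map $\sigma:\det\mathcal S\to\bigwedge^j\mathcal E$ extends over this set.

At $w_1$, the map $\alpha$ has a kernel while $\alpha'$ is injective. Hence $\mathcal O(-1)^j\to\mathcal E$ drops rank there. So $\sigma$ vanishes at $w_1$, and therefore at its real limit. Since $f$ is a coordinate of $\sigma$ on the special fiber, this proves (ii). □

### 6.1. An Example

Let $\mathbf M$ be the companion matrix of $P(u)=u^{10}+u^5+1$, which has ten distinct nonreal roots. Consider the $10\times10\times3$ array with slices $\mathbf I,\mathbf M,\mathbf M^4$. It lies in $\mathcal R_5$.

Substituting $(x,y)=(u,u^4)$ in the monomials of degree at most three gives $1,u,\dots,u^6,u^8,u^9,u^{12}$. These form a basis modulo $P$, because $u^{12}\equiv-u^7-u^2$. Hence $Z$ lies on no cubic, and the rank is at least 14 by Lemma 5.1. The products of a polynomial of degree at most 9 with $1,u,u^4$ can be interpolated from 14 real points. So the rank equals 14.

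By Theorem 6.2(I), the border rank is at most 13. If it were at most 12, the self-conjugate sets $Z_1$ and $Z_3$ of Lemma 6.1 would have at most one point each, and so be empty. Then $Z$ would lie on a conic, which it does not.

Thus this array has complex rank 10, border rank 13 and rank 14. For $R=13$, every minimizing sequence is degenerate and has residual tending to zero.

## 7. Discussion

In the cases of Stegeman (2006, 2007), complex roots generically cost one component. For generic arrays in $\mathcal R_k$, they cost about $2\sqrt k$ components for a perfect fit. For an arbitrarily good fit, they cost between about $\sqrt{4k/3}$ and $\sqrt{2k}$. The exact form of the lower bound is attained on an open set for every $k$.

The resulting degeneracy differs from that in Stegeman (2007), since the target itself is the missing limit point. A residual tending to zero is therefore no evidence that a real decomposition with $R$ components exists, even for a generic array of the class. Since ranks and border ranks do not depend on the norm, neither does this conclusion.

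Three limitations remain. First, volume is measured within $\mathcal R_k$, which has zero volume among all $p\times p\times3$ arrays. We make no claim about the typical ranks of the full format. Second, when the infimum is positive, we have not decided whether it is attained. Third, for $a'(j)+b(j)<k\le a(j)+2b(j)$ we have no complete criterion for infimum zero. Such a criterion must involve more than the number of complex roots. Indeed, by Theorem 6.2, border ranks 30 and 31 both occur with positive volume for $p=26$ and $k=13$.
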